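# SHARPNESS OF THE AVERAGED MODULUS ESTIMATE FOR EULER'S METHOD IN OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a coercive control problem with a Riemann integrable optimal control $u^*$, Dontchev and Hager bounded the error of Euler's method with step $h=1/N$ by $O(h+\tau(u^*;h))$, where $\tau$ is the averaged modulus of smoothness. This paper examines how far the bound can be improved when $\tau(u^*;h)=O(\rho(h))$ for a given modulus $\rho$. The rate $\rho(h)$ is always attained on all dyadic meshes by some smooth problem with a unique solution. It can be attained on all uniform meshes if and only if $\rho(h)=O(h)$ or $\rho(h)=O(\rho(h^2))$. When $\rho(h)=h^\sigma$, $0<\sigma<1$, every problem in the class has error $O(h^{2\sigma/(1+\sigma)-\varepsilon})$ for almost all $N$, while examples exclude any order above $\min\{2\sigma,(1+\sigma)/2\}$, even along a subsequence. Using the recently announced zero-free half-plane $\operatorname{Re}s>7/8$ for Dirichlet $L$-functions, we show that $(1+\sigma)/2$ is the exact order for almost all $N$ when $3/4\le\sigma<1$.

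**Key words.** optimal control, Euler approximation, averaged modulus of smoothness, lower bounds, Farey fractions

**AMS subject classifications.** 49M25, 41A25, 65D30, 11L40

## 1. Introduction

This paper concerns the accuracy of Euler's method when an optimal control has infinitely many jumps. With $I=[0,1]$, the problem is

$$\text{minimize }\int_I g(x,u)\,dt\quad\text{subject to}\quad \dot x=f(x,u),\quad u(t)\in U,\quad x(0)=a. \tag{1}$$

Its discretization on the nodes $t_j=jh$, $h=1/N$, is

$$\text{minimize }h\sum_{j=0}^{N-1} g(x_j,u_j)\quad\text{subject to}\quad x_{j+1}=x_j+hf(x_j,u_j),\quad u_j\in U,\quad x_0=a. \tag{2}$$

Under a coercivity condition, Dontchev and Hager [2, Thm. 6] proved that (2) has a local minimizer whose largest nodal error $E_N$, in state, control, and adjoint, satisfies

$$E_N=O(h+\tau(u^*;h)). \tag{3}$$

Here $\tau(v;h)$ is the modulus of Sendov and Popov [11]: the integral over $t\in I$ of the oscillation of $v$ on $[t-h/2,t+h/2]\cap I$. Later theories, such as the Runge–Kutta analysis in [3], obtain higher orders for Lipschitz continuous controls. Coercivity permits jumps, however, and for controls of unbounded variation we know of neither an improvement of (3) nor a matching example.

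Whether (3) is sharp turns out to depend on the meshes used. A control can be badly sampled by every mesh in a nested sequence. To be badly sampled by all uniform meshes, it must have a special structure near many different fractions, and this increases its averaged modulus at finer scales. When $\tau(u^*;h)=O(h^\sigma)$, $0<\sigma<1$, the resulting worst-case orders are as follows.

| Meshes | Order |
|---|---|
| $N=2^n$ | exactly $\sigma$ |
| almost all $N$ | between $2\sigma/(1+\sigma)$ and $\min\{2\sigma,(1+\sigma)/2\}$ |
| almost all $N$, with $\sigma\ge3/4$ | exactly $(1+\sigma)/2$, using [10] |

"Almost all" refers to a set of integers of density one, which may depend on the problem. Orders in the last two rows allow a factor $h^{-\varepsilon}$ for every $\varepsilon>0$.

The paper is arranged as follows, with related work discussed in remarks after the results. Section 2 shows that, up to $O(h)$, the Euler error is equivalent to a quadrature error, and it constructs smooth problems with prescribed switchings. Section 3 gives the lower bounds. Section 4 estimates the mean error over $X<N\le2X$ and characterizes the moduli for which (3) can be attained on every mesh.

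Section 5 obtains the last row of the table. Its upper bound is the only one that uses the zero-free half-plane of the recent preprint [10]. An input of this kind cannot be avoided: we prove that the mean error estimate of §5 itself implies the Lindelöf bound for the Riemann zeta function on the line $\operatorname{Re}s=(1+\sigma)/2$. The exact order for $\sigma<3/4$ is left open.

## 2. Reduction to quadrature

We write $A\lesssim B$ for $A=O(B)$, and $A\asymp B$ if also $B=O(A)$. Constants may depend on the problem, the modulus, and the arbitrarily small number $\varepsilon>0$, whose value may change from line to line. Statements about $E_N$ refer to sufficiently large $N$.

We work in the setting of [2, §7]. The set $U$ is closed and convex, $(x^*,u^*)$ solves (1), $u^*$ is bounded and Riemann integrable, and $f$ and $g$ are $C^2$ near the closure of the range of $(x^*,u^*)$. Put $H=g+\lambda^Tf$, and let $\lambda^*$ solve $\dot\lambda=-\nabla_xH$, $\lambda(1)=0$. A star on $f$ or $H$ indicates evaluation along $(x^*,u^*,\lambda^*)$. Since $u^*$ is sampled at the nodes, the minimum principle

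$$\nabla_uH^*(t)^T(v-u^*(t))\ge0\quad\text{for all }v\in U$$

is taken to hold at every $t$. Coercivity means that for some $\alpha_0>0$ independent of $N$,

$$u_j^T\nabla^2_{uu}H^*(t_j)u_j\ge\alpha_0|u_j|^2,\qquad \sum_{j<N}\begin{pmatrix}x_j\\u_j\end{pmatrix}^{T}\nabla^2_{(x,u)}H^*(t_j)\begin{pmatrix}x_j\\u_j\end{pmatrix}\ge\alpha_0\sum_{j<N}|u_j|^2$$

whenever $u_j\in U-U$, $x_0=0$, and $x_{j+1}=x_j+h\nabla_xf^*(t_j)x_j+h\nabla_uf^*(t_j)u_j$.

A *modulus* is a nondecreasing function $\rho$ on $(0,\infty)$ with $\rho(0+)=0$, with $\rho(\delta)=1$ for $\delta\ge1$, and with $\rho(\delta)/\delta$ nonincreasing. Let $\mathcal P(\rho)$ be the class of problems that satisfy the assumptions above and $\tau(u^*;h)=O(\rho(h))$. When $\rho(h)=h^\sigma$ on $(0,1]$, with $0<\sigma<1$, we call the class $\mathcal P_\sigma$ and put $d=1-\sigma$.

For a bounded measurable function $v$, define the seminorm

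$$D_N(v)=\sup_J\Big|h\sum_{t_j\in J}v(t_j)-\int_Jv\,dt\Big|,$$

where $J$ ranges over the subintervals of $I$.

**LEMMA 1.** *Let $w=(f^*,\nabla_xH^*)$. Then $\tau(w;h)\lesssim h+\tau(u^*;h)$, and*

$$h+E_N\asymp h+D_N(w).$$

*Moreover, any sequence of solutions of the discrete first-order conditions whose nodal error tends to zero coincides, for large $N$, with the sequence in* (3).

*Proof.* The first assertion holds because $x^*$ and $\lambda^*$ are Lipschitz and $f$ and $\nabla_xH$ are $C^1$. In particular, $D_N(w)\to0$.

For a discrete triple $z=(x,u,\lambda)$ with $x_0=a$ and $\lambda_N=0$, the first-order conditions read $T(z)\in F(z)$, where

$$T_j(z)=\begin{bmatrix}\nabla_xH(x_j,u_j,\lambda_{j+1})+(\lambda_{j+1}-\lambda_j)/h\\ \nabla_uH(x_j,u_j,\lambda_{j+1})\\ f(x_j,u_j)-(x_{j+1}-x_j)/h\end{bmatrix}$$

and $F_j(z)=\{0\}\times\{y:y^T(v-u_j)\ge0\text{ for all }v\in U\}\times\{0\}$. Let $L$ be the linearization of $T$, with coefficients evaluated along the exact solution at $t_j$. The analysis of system (80) in [2] gives a constant $\gamma$, independent of $N$, such that $Lz+y\in F(z)$ and $Lz'+y'\in F(z')$ imply $\|z-z'\|\le\gamma\|y-y'\|$ in the maximum norm.

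Consequently, if $T(z)\in F(z)$ and $y\in F(z')$, then

$$\|z-z'\|\le\gamma\|T(z)-T(z')-L(z-z')\|+\gamma\|T(z')-y\|.$$

When $h$ and the nodal errors of $z$ and $z'$ are small, the first term is at most $\frac12\|z-z'\|$. Thus

$$\|z-z'\|\le2\gamma\|T(z')-y\|. \tag{4}$$

The choice $y=T(z')$ proves the uniqueness assertion.

Now let $z$ be the solution in (3), and define $z'$ by

$$x'_j=a+h\sum_{l<j}f^*(t_l),\qquad u'_j=u^*(t_j),\qquad\lambda'_j=h\sum_{j\le l<N}\nabla_xH^*(t_l).$$

The nodal error $E'_N$ of $z'$ satisfies $h+E'_N\asymp h+D_N(w)$. With $y_j=(0,\nabla_uH^*(t_j),0)$, we have $y\in F(z')$ and $\|T(z')-y\|\lesssim h+E'_N$. Hence (4) gives $E_N\lesssim h+E'_N$. Conversely, $x_j-x'_j$ and $\lambda_j-\lambda'_j$ are sums of at most $N$ terms of size $O(h(h+E_N))$. Therefore $E'_N\lesssim h+E_N$. □

Call an open set $M\subset(0,\infty)$ a *switching set* if its positive boundary points are irrational and have no accumulation point other than $0$. Its indicator is Riemann integrable on $I$, and for every $s>0$,

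$$\tau(1_M;\delta)\le s+\delta+\delta\,\#(\partial M\cap[s,1]). \tag{5}$$

Choose $p\in C^\infty(\mathbb R)$, with $|p|\le1/6$, that is positive on $M$, zero on $\partial M$, and negative elsewhere. The *model problem* for $M$ is

$$\begin{aligned}&\text{minimize }\int_I \big[u^2(1-u)^2+p(x_1)(2u^3-3u^2)\big]\,dt\\&\text{subject to }\ \dot x_1=-1,\quad\dot x_2=u,\quad\dot x_3=x_1,\quad x(0)=(1,0,0),\quad u(t)\in\mathbb R.\end{aligned}$$

**LEMMA 2.** *The model problem satisfies the assumptions of this section, and its optimal control $u^*(t)=1_M(1-t)$ is unique up to a null set. Each discretization has a unique global minimizer. For large $N$, this is the minimizer in* (3), *and*

$$E_N\asymp h+D_N(1_M).$$

*The error in the state alone has the same order.*

*Proof.* The state $x_1=1-t$ does not depend on the control, and Euler's method reproduces it exactly. Both problems are therefore solved by minimizing the integrand pointwise. Its derivative in $u$ is $2u(u-1)(2u-1+3p)$. The local minimizers are $0$ and $1$, with values $0$ and $-p$ and second derivatives $2-6p\ge1$ and $2+6p\ge1$. Since $p$ vanishes at only countably many points, none of them a positive rational, both minimizers are unique and $u_j=u^*(t_j)$.

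Apart from $\nabla^2_{uu}H\ge1$, the Hessian of $H$ involves only $x_1$, whose variation is zero. This gives coercivity. The error in $x_3$ is largest at $t=1$, where it equals $h/2$. Up to $O(h)$, the error in $x_2$ lies between $D_N(1_M)/2$ and $D_N(1_M)$. Finally, $\lambda_2=\lambda_3=0$, and the discrete $\lambda_1$ is a Riemann sum of $-p'(1-t)u^*(t)$. Summation by parts bounds its error by $O(h+D_N(1_M))$. Lemma 1 identifies the resulting triple with the one in (3). □

*Remark* 1. That a double-well cost allows discontinuous controls under coercivity is observed in [2, Rem. 9]. The cubic term above selects a well without moving it. Note that $u^*$ is constant near every node $t_j<1$, so the lower bounds below are not caused by a poor choice of values on a null set.

## 3. Lower bounds

Let $S=\{s_1,s_2,\dots\}$ be a set of rationals in $(0,1]$ with no accumulation point other than $0$. A *thickening* of $S$ is a union $M$ of open intervals centered at the $s_l$, with irrational radii at most $2^{-l-4}s_l$. It is a switching set. Only the intervals with $s_l\le2s$ meet $(0,s]$, and those with $s_l\le s$ lie in $(0,2s)$. Together with (5), this gives

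$$|M\cap(0,s]|\le s/4,\qquad\tau(1_M;\delta)\lesssim s+\delta+\delta\,\#(S\cap(s,1]). \tag{6}$$

Put $\kappa(N)=N\rho(1/N)$. This function is nondecreasing, $\kappa(1)=1$, and $\kappa(kN)\le k\kappa(N)$ for $k\ge1$.

**THEOREM 1.** *For every modulus $\rho$, there is a model problem in $\mathcal P(\rho)$ with $E_N\gtrsim\rho(h)$ whenever $N$ is a power of two.*

*Proof.* If $\kappa$ is bounded, take $M=\emptyset$. Otherwise, for $j\ge0$, let $N_j$ be the least power of two with $\kappa(N_j)\ge10^j$. These numbers increase strictly. Put

$$S_j=\{l/N_j:1\le l\le10^j\}\subset(0,\rho(1/N_j)].$$

Let $M$ be a thickening of $S=\bigcup S_j$ in which the intervals centered in $S_j$ have total length at most $2^{-j-1}/N_{j+1}$. This is possible because each point belongs to only finitely many $S_j$.

If $1/N_{j+1}<\delta\le1/N_j$, the points of $S$ above $\rho(\delta)$ belong to $S_0,\dots,S_j$. Their number is at most $2\cdot10^j\le2\rho(\delta)/\delta$. Hence (6) gives $\tau(1_M;\delta)\lesssim\rho(\delta)$.

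Let $N$ be a power of two with $N_j\le N<N_{j+1}$. Let $M'$ be the union of the intervals centered in $S_0,\dots,S_{j-1}$; there are at most $10^j/9$ of them. Then $M'$ contains at least $N|M'\cap I|-10^j/9$ nodes. Every point of $S_j$ is a node in $M$, and by (6), at most $10^j/4+10^j/9$ of these points lie in $M'$. Also, $|M\setminus M'|\le1/N$. Therefore

$$ND_N(1_M)\ge10^j\Big(1-\frac14-\frac29\Big)-1\ge\frac{\kappa(N)}{20}-1.$$

Now apply Lemma 2. □

**THEOREM 2.** (a) *Suppose that $\rho(h)=O(\rho(h^2))$, or that $\rho(h)=h^\sigma$ with $0<\sigma<1$. Then some model problem in $\mathcal P(\rho)$ has $E_N\gtrsim\rho(h^2)$ for all large $N$.*

(b) *For each $0<\sigma<1$, some model problem in $\mathcal P_\sigma$ has $E_N\gtrsim h^{(1+\sigma)/2}(\log N)^{-1/2}$ for all large $N$.*

*Proof.* For (a), let $M$ be a thickening of

$$S=\{l/q:\ q\ge1,\ 1\le l\le q\rho(q^{-2})\}.$$

All nodes in $(0,\rho(h^2)]$ lie in $M$, so (6) gives $h+D_N(1_M)\ge\frac34\rho(h^2)$.

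To bound $\tau$, note that a point $l/q\in S$ above $\rho(y)$ has $q<y^{-1/2}$. In the first case, take $y=\delta^{1/2}$. There are at most $\delta^{-1/2}$ such points, and (6) gives $\tau(1_M;\delta)\lesssim\rho(\delta^{1/2})\lesssim\rho(\delta)$. In the second case, take $y=\delta$. The number of such points is at most $\sum_{q<\delta^{-1/2}}q^{1-2\sigma}\lesssim\delta^{\sigma-1}$, and hence $\tau(1_M;\delta)\lesssim\delta^\sigma$.

For (b), choose $c\in(0,1)$ so that all the numbers $s_l=cl^{-\sigma/d}$ are irrational, and put $J_l=(s_{l+1},s_l)$. Let $\xi_l$ be independent random variables, uniform on $\{0,1\}$, and let $M$ be the union of the $J_l$ with $\xi_l=1$. Taking $s=\delta^\sigma$ in (5) shows that every outcome gives a problem in $\mathcal P_\sigma$.

The lengths $|J_l|$ decrease and are asymptotic to a multiple of $l^{-1/d}$. Hence $h/4\le|J_l|\le h/2$ for $\gtrsim N^d$ consecutive indices $l$. For each of them,

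$$a_l=h\,\#\{j:t_j\in J_l\}-|J_l|\quad\text{satisfies}\quad|a_l|\ge h/4.$$

Among these indices, choose $\lceil2\log_2N\rceil$ disjoint blocks of $n\asymp N^d/\log N$ consecutive integers. For each block, $D_N(1_M)\ge|\sum\xi_la_l|$.

By Erdős's form of the Littlewood–Offord lemma [4], such a sum lies in a given half-open interval of length $h/4$ with probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}\le n^{-1/2}$. For $n\ge16$, its absolute value therefore exceeds $h\sqrt n/32$ with probability at least $1/2$. The blocks are independent, so $D_N(1_M)\le h\sqrt n/32$ has probability at most $N^{-2}$. The Borel–Cantelli lemma and Lemma 2 finish the proof. □

*Remark* 2. Lower bounds along a subsequence are classical for quadrature rules and difference schemes; see Lipow and Stenger [7] and Dickmeis and Nessel [1]. The lacunary construction in Theorem 1 is a gliding hump argument of that type. Theorem 2 bounds the error of a single problem on every fine mesh.

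## 4. Averaging over meshes

For a large integer $X$, write

$$\langle a_N\rangle=\frac1X\sum_{X<N\le2X}a_N.$$

The letters $P$ and $Q$ denote powers of two, $e(t)=e^{2\pi it}$, and $\|t\|$ is the distance from the real number $t$ to the nearest integer.

By Lemma 1, it suffices to estimate $D_N(w)$ for a bounded real function with $\tau(w;\delta)\lesssim\rho(\delta)$. Extend $w$ periodically from $[0,1)$, which changes $D_N(w)$ by $O(h)$. Let $\Omega(t,\delta)$ be its oscillation on $[t-\delta/2,t+\delta/2]$. Then $\int_I\Omega(t,\delta)\,dt\lesssim\rho(\delta)$.

If the points $s_l$ are $\Delta$-separated modulo one, where $\Delta\le1$, then

$$\sum_l\Omega(s_l,\delta)\lesssim\Delta^{-1}\rho(\delta+\Delta). \tag{7}$$

Indeed, $\Omega(s_l,\delta)\le\Omega(t,\delta+\Delta)$ for $|t-s_l|<\Delta/2$, and we integrate over these disjoint arcs.

Now fix an integer $Z$ with $1\le Z\le X$, and put

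$$\delta=\frac1{ZX},\qquad K=\frac{\rho(\delta)}\delta,\qquad B=\rho(\delta)+\frac1X\sum_{P\le\delta^{-1/2}}P\rho(P^{-2}).$$

Let $W(t)$ be the mean of $w$ over $[t-\delta/2,t+\delta/2]$. Then $|w-W|\le\Omega(\cdot,\delta)$, and $|W'|\le\Omega(\cdot,\delta)/\delta$ almost everywhere.

**LEMMA 3.** *There are numbers $1\ge c_1\ge c_2\ge\dots\ge0$, with $c_k=0$ for $k>Z$, such that*

$$\langle D_N(w)\rangle\lesssim B+\sum_{Q\le Z}\Big\langle\sup_{s\in I}|S_{Q,N}([0,s])|\Big\rangle,$$

*where*

$$S_{Q,N}(J)=h\sum_{Q\le k<2Q}\frac{c_k}k\int_JW'(t)e(-kNt)\,dt.$$

*Proof.* A reduced fraction with denominator $q$ is a node of at most $2X/q$ of the meshes considered. The fractions with $P\le q<2P$ are $1/(4P^2)$-separated. Hence (7) gives, uniformly in $y\in\mathbb R$,

$$\Big\langle h\sum_{j<N}\Omega(y+t_j,\delta)\Big\rangle\lesssim\frac1X\sum_{P\le2X}P\rho(\delta+P^{-2})\lesssim B. \tag{8}$$

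Since $B\ge1/X$, it follows that $\langle D_N(w-W)\rangle\lesssim B$.

With $\psi(t)=t-\lfloor t\rfloor-\frac12$, Euler's summation formula gives

$$h\sum_{t_j\in J}W(t_j)-\int_JW\,dt=h\int_J\psi(Nt)W'(t)\,dt+O(h).$$

Vaaler [13, Thms. 6 and 18] provides numbers $c_k$ as in the statement with

$$\Big|\psi(t)+\sum_{k\le Z}c_k\frac{\sin2\pi kt}{\pi k}\Big|\lesssim(1+Z\|t\|)^{-2}.$$

The trigonometric polynomial produces the terms $S_{Q,N}$. Uniformly in $J$, the remainder contributes at most a constant times

$$\int_{\mathbb R}(1+|y|/\delta)^{-2}\;h\sum_{j<N}\Omega(y+t_j,\delta)\,\frac{dy}\delta.$$

By (8), the mean of this expression is $O(B)$. □

The supremum over $s$ is handled by the Rademacher–Menshov argument.

**LEMMA 4.** *Let $0=s_0\le\dots\le s_{2^L}=1$, and let $R_N(J)$ be additive in the interval $J$. If $\nu$ is a nonatomic measure and $\langle|R_N(J)|^2\rangle\le\nu(J)$ whenever the endpoints of $J$ are among the $s_l$, then*

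$$\big\langle\max_l|R_N([0,s_l])|\big\rangle\le(L+1)\,\nu(I)^{1/2}.$$

*Proof.* Each $[0,s_l]$ is a union of at most $L+1$ dyadic blocks of the partition. So the square of the maximum is at most $(L+1)\sum|R_N(J)|^2$, summed over all dyadic blocks. Each of the $L+1$ generations contributes at most $\nu(I)$ to the mean of this sum. □

**THEOREM 3.** *For a problem in $\mathcal P(\rho)$, uniformly for $1\le Z\le X$,*

$$\langle E_N\rangle\lesssim\rho(\delta)+\frac{(\Lambda K)^{1/2}}X\log(2K)\log(2Z),\qquad\Lambda=\min\{Z,X^\varepsilon\}. \tag{9}$$

*In particular, every problem in $\mathcal P_\sigma$ satisfies $\langle E_N\rangle\lesssim X^{-2\sigma/(1+\sigma)+\varepsilon}$.*

*Proof.* For $P\le\delta^{-1/2}$, we have $P\rho(P^{-2})\le\min\{P,K/P\}$. Thus $B\lesssim\rho(\delta)+K^{1/2}/X$.

Fix $Q\le Z$ and an interval $J\subset I$, and regard $v=W'1_J$ as a periodic function. Put $\ell=1/(8QX)$ and $V(t)=\int_t^{t+\ell}v$. Since $W$ is bounded, so is $V$. Also $\|V\|_{L^1}\le\ell\|v\|_{L^1}$, and the Fourier coefficients satisfy $|\hat V(m)|\ge(2/\pi)\ell|\hat v(m)|$ for $|m|\le4QX$. Parseval's identity yields

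$$\sum_{|m|\le4QX}|\hat v(m)|^2\lesssim QX\|v\|_{L^1}.$$

By the divisor bound, an integer $m$ has $O(\Lambda)$ representations $m=kN$ with $Q\le k<2Q$ and $X<N\le2X$. The Cauchy–Schwarz inequality in $k$ now gives

$$\langle|NS_{Q,N}(J)|^2\rangle\le\frac1{QX}\sum_{k,N}|\hat v(kN)|^2\lesssim\Lambda\int_J|W'|.$$

Since $\int_I|W'|\lesssim K$, we can split $I$ into $2^L\asymp K$ intervals on each of which $\int|W'|\lesssim1$. A subinterval of one of these contributes $O(1)$ to $NS_{Q,N}$. Lemma 4 therefore gives

$$\big\langle\sup_s|S_{Q,N}([0,s])|\big\rangle\lesssim X^{-1}(\Lambda K)^{1/2}\log(2K).$$

Lemmas 1 and 3 yield (9). For the last assertion, take $Z=\lfloor X^{(1-\sigma)/(1+\sigma)}\rfloor$. □

We can now decide when (3) can be attained on all meshes.

**THEOREM 4.** *For a modulus $\rho$, the following are equivalent:*

(i) *Some problem in $\mathcal P(\rho)$ has $E_N\gtrsim\rho(1/N)$ for all large $N$.*

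(ii) *Some problem in $\mathcal P(\rho)$ has $\langle E_N\rangle\gtrsim\rho(1/X)$ for all large $X$.*

(iii) *Either $\rho(h)=O(h)$ or $\rho(h)=O(\rho(h^2))$ as $h\to0$.*

*Proof.* Condition (iii) implies (i), by Lemma 2 with $M=\emptyset$ or by Theorem 2(a). Clearly (i) implies (ii).

Assume (ii), and suppose that $\rho(h)\ne O(h)$, so that $\kappa(X)\to\infty$. Take $Z=Z(X)=\lfloor\kappa(X)^{1/4}\rfloor$ in (9). Since $\Lambda\le Z$ and $K=\kappa(ZX)\le Z\kappa(X)$, the second term of (9) is

$$O\big(X^{-1}\kappa(X)^{3/4}\log^2(2\kappa(X))\big)=o(\rho(1/X)).$$

Hence there are $c>0$ and $X_0$ such that

$$\rho\Big(\frac1{Z(X)X}\Big)\ge c\,\rho\Big(\frac1X\Big)\quad\text{for }X\ge X_0. \tag{10}$$

Increase $X_0$ so that $Z(X_0)\ge\max\{2,c^{-2}\}$. Then (10) gives $\kappa(ZX)\ge Z^{1/2}\kappa(X)$. For the sequence $X_{n+1}=Z(X_n)X_n$, we obtain $\kappa(X_n)\ge(X_n/X_0)^{1/2}$. Since $X_{n+1}\le X_n^{5/4}$ and $\kappa$ is monotone, $\kappa(X)\gtrsim X^{2/5}$ for all $X\ge X_0$.

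Thus $Z(X)X\ge X^{12/11}$ for large $X$. As $(12/11)^8>2$, eight applications of (10) give $\rho(X^{-2})\ge c^8\rho(1/X)$. The inequality $\rho(2h)\le2\rho(h)$ extends this from $h=1/X$ to all small $h$, with another constant. □

*Remark* 3. Averaging a quadrature error over the number of nodes is an idea of Bakhvalov. Kritzer, Kuo, Nuyens, and Ullrich [6] develop it for lattice rules, using a divisor count like the one above. For integrands of $L^2$-smoothness at most $1/2$, both [6] and Nuyens and Wilkes [9] also shift the nodes at random. No shift is available in (2), and estimate (8) takes its place. The use of $V$ in the proof of Theorem 3 follows Gallagher [5].

## 5. The sharp order

The Cauchy–Schwarz inequality in the proof of Theorem 3 ignores cancellation between the harmonics $k$. To recover it, we use the following statement from the 2026 preprint [10, Thm. 1.1]; see also Liu [8, Cor. 14.1].

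**(Z)** *No Dirichlet $L$-function has a zero with $\operatorname{Re}s>7/8$.*

We need only a standard consequence, derived in the Appendix. Let $\chi$ be a character modulo $r$, and let $\varphi$ be Euler's function. Put $\theta_\chi=\varphi(r)/r$ if $\chi$ is principal, and $\theta_\chi=0$ otherwise. Then, uniformly in $\chi$, $\xi\in\mathbb R$, and $y\ge1/2$,

$$\Big|\sum_{1\le\ell\le y}\chi(\ell)\ell^{i\xi}-\theta_\chi\int_0^yt^{i\xi}\,dt\Big|\lesssim y^{7/8+\varepsilon}\big(r(2+|\xi|)\big)^\varepsilon. \tag{11}$$

**LEMMA 5.** *Assume* (Z), *and let $\rho(h)=h^\sigma$ with $3/4\le\sigma<1$. Let $Q\le X^{1/4}$ and $\eta=1/(QX)$, and let $b:[Q,2Q)\to[0,1]$ be nonincreasing. If $v$ is periodic, has Lipschitz constant $O(X^2)$, and satisfies $|v(t)|\le\Omega(t,2\eta)$, then*

$$\Big\langle\sup_{s\in I}\Big|\sum_{Q\le k<2Q}b(k)\int_0^sv(t)e(-kNt)\,dt\Big|\Big\rangle\lesssim X^{-(1+\sigma)/2+\varepsilon}.$$

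*Proof.* For a function $F$ on $\mathbb R/\mathbb Z$, define

$$\mathcal TF(y)=\sum_{Q\le k<2Q}\frac{b(k)}k\sum_{t:\,kt\equiv y}F(t).$$

The $N$th Fourier coefficient of $\mathcal TF$ is $\sum_kb(k)\hat F(kN)$. For $F=v1_J$, we will write this coefficient as $C_N(J)+R_N(J)$, with both terms additive in $J$, so that

$$|C_N(J)|\lesssim\frac{Q^d\log X}X,\qquad\sum_{X<N\le2X}|R_N(J)|^2\lesssim X^\varepsilon Q^{3/4}\int_J|v|+X^{-10}. \tag{12}$$

Let us first see that (12) suffices. The bound for $C_N$ is acceptable because $Q^d\le X^{d/4}$. Apply Lemma 4 to $R_N$ with $2^L\asymp X^2$ equal intervals, noting that $X^{-10}\lesssim X^{-8}|J|$ for their unions. Rounding $s$ to a partition point changes the sum in the lemma by $O(QX^{-2})$. Since $\int_I|v|\lesssim(QX)^{-\sigma}$, the contribution of $R_N$ is

$$\lesssim X^\varepsilon\big(X^{-1}Q^{3/4}(QX)^{-\sigma}\big)^{1/2}\le X^{-(1+\sigma)/2+\varepsilon}.$$

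It remains to prove (12).

*Step 1: Dissection of the circle.* Put $G=Q^{1/2}$ and $Y=8Q^{3/2}$. The Farey dissection partitions $\mathbb R/\mathbb Z$ into arcs $A_{a/q}$, indexed by reduced fractions with $q\le Y$, such that $\|t-a/q\|\le1/(qY)$ on $A_{a/q}$. Let $m_{a/q}$ be the supremum of $|v|$ on this arc. Since $q^2\le qY\le64QX$, we have $m_{a/q}\le\Omega(a/q,130/q^2)$. Two applications of (7) give

$$\sum_{P\le q<2P}\sum_am_{a/q}\lesssim P^{2d},\qquad\sum_{a\equiv c\ (\mathrm{mod}\ r)}m_{a/(nr)}\lesssim n^d. \tag{13}$$

In the second sum, $n$, $r$, and $c$ are fixed, and the fractions are $1/n$-separated. Write $F=F'+F''$, where $F'$ is the restriction of $F$ to the arcs with $q>G$.

*Step 2: Large denominators.* If $t\in A_{a/q}$ and $kt\equiv y$, then

$$\|ka/q-y\|\le\frac{2Q}{qY}\le\frac1{4q}.$$

Thus $y$ determines $k$ modulo $q$. Each $k$ allows at most one such $t$, since the arc is shorter than $1/k$. By (13) and $0<d\le1/4$,

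$$\|\mathcal TF'\|_{L^\infty}\lesssim\frac1Q\sum_{G/2<P\le Y}\Big(1+\frac QP\Big)P^{2d}\lesssim\frac{Q^{3d}+Q^{1/2+d}}Q\lesssim Q^{-1/4}.$$

Also $\|\mathcal TF'\|_{L^1}\le Q\|F\|_{L^1}$. Hence

$$\|\mathcal TF'\|_{L^2}^2\lesssim Q^{3/4}\|F\|_{L^1}. \tag{14}$$

*Step 3: Small denominators.* For $q\le G$, translate the restriction of $F$ to $A_{a/q}$ by $-a/q$. This gives a function $f_{a/q}(\beta)$ on $\mathbb R$, supported in $|\beta|\le1/(qY)$. With the dilation $U_yf(\beta)=y^{-1}f(\beta/y)$, the function $\mathcal TF''$ is the sum of the functions $b(k)U_kf_{a/q}$, each translated to the point $ka/q$ of the circle.

Group the terms according to $n=\gcd(k,q)$. Write $q=nr$ and $k=n\ell$, where $\gcd(\ell,r)=1$, so that $ka/q=\ell a/r$. For a reduced residue $c$ and a character $\chi$ modulo $r$, put

$$F_{n,r,c}=\sum_{a\equiv c\ (\mathrm{mod}\ r)}f_{a/(nr)},\qquad F_{n,\chi}=\frac1{\varphi(r)}\sum_c\chi(c)F_{n,r,c}.$$

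By orthogonality of characters, the terms belonging to $n$ that are placed at $c/r$ add up to

$$\sum_{\chi\bmod r}\bar\chi(c)\sum_{Q\le n\ell<2Q}\chi(\ell)b(n\ell)U_{n\ell}F_{n,\chi}.$$

Write the inner sum as

$$\frac{\theta_\chi}n\int_Q^{2Q}b(y)U_yF_{n,\chi}\,dy+V_{n,\chi}. \tag{15}$$

This splits $\mathcal TF''$ as $\Phi_0+\sum_{1\le n\le G}\Phi_n$, where $\Phi_0$ collects all the integrals in (15) and $\Phi_n$ collects the $V_{n,\chi}$. We take $C_N(J)=\hat\Phi_0(N)$.

Since $b$ is monotone,

$$\Big|\int_Q^{2Q}b(y)\hat f_{a/q}(yN)\,dy\Big|\lesssim m_{a/q}\int_{-1}^1\min\Big\{Q,\frac1{N|\beta|}\Big\}d\beta\lesssim m_{a/q}\frac{\log X}X.$$

This integral occurs in $\hat\Phi_0(N)$ with coefficients of total absolute value $\sum_{r|q}\varphi(r)/q=1$. By (13), the sum of the $m_{a/q}$ with $q\le G$ is $O(Q^d)$. This proves the first half of (12).

*Step 4: The remainders.* The function $V_{n,\chi}$ is supported in $|\beta|\le1/(4rG)$. Distinct fractions $c/r$ and $c'/r'$ are at least $1/(rr')$ apart, and $r,r'\le G$. So the pieces of $\Phi_n$ placed at different fractions have disjoint supports, and

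$$\|\Phi_n\|_{L^2}^2=\sum_{r\le G/n}\varphi(r)\sum_{\chi\bmod r}\|V_{n,\chi}\|_{L^2}^2. \tag{16}$$

On each half-line, the Mellin transform

$$f^\sharp(\xi)=(2\pi)^{-1/2}\int_0^\infty f(\pm\beta)\beta^{-1/2+i\xi}\,d\beta$$

is an $L^2$ isometry, and $(U_yf)^\sharp=y^{-1/2+i\xi}f^\sharp$. Hence $V_{n,\chi}^\sharp=\mu F_{n,\chi}^\sharp$, where

$$\mu(\xi)=\sum_{Q\le n\ell<2Q}\chi(\ell)b(n\ell)(n\ell)^{-1/2+i\xi}-\frac{\theta_\chi}n\int_Q^{2Q}b(y)y^{-1/2+i\xi}\,dy.$$

Partial summation in (11), with the monotone weight $b(y)y^{-1/2}$, gives

$$|\mu(\xi)|\lesssim X^\varepsilon Q^{-1/2}(Q/n)^{7/8}\quad\text{for }|\xi|\le X^{20}.$$

For larger $|\xi|$, use $|\mu|\lesssim Q^{1/2}$. Each $f_{a/q}$ has variation $O(X^2)$, so integration by parts gives $|F^\sharp_{n,\chi}(\xi)|\lesssim X^3/|\xi|$. These frequencies contribute $O(X^{-12})$ to (16). Since $\varphi(r)\sum_\chi\|F_{n,\chi}\|_{L^2}^2=\sum_c\|F_{n,r,c}\|_{L^2}^2$, we obtain

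$$\|\Phi_n\|_{L^2}^2\lesssim X^\varepsilon Q^{3/4}n^{-7/4}\sum_{r,c}\|F_{n,r,c}\|_{L^2}^2+X^{-12}.$$

By (13), $|F_{n,r,c}|\lesssim n^d$. Hence the double sum is $O(n^dI_n)$, where $I_n$ is the integral of $|F''|$ over the arcs whose denominator is divisible by $n$. The divisor bound gives $\sum_nI_n\lesssim X^\varepsilon\|F\|_{L^1}$, and the series $\sum n^{d-7/4}$ converges. By the Cauchy–Schwarz inequality,

$$\Big(\sum_{1\le n\le G}\|\Phi_n\|_{L^2}\Big)^2\lesssim X^\varepsilon Q^{3/4}\|F\|_{L^1}+X^{-10}.$$

Finally, $R_N(J)$ is the $N$th Fourier coefficient of $\mathcal TF'+\sum_{n\ge1}\Phi_n$. The last estimate, (14), and Bessel's inequality give the second half of (12). □

**THEOREM 5.** *Given* (Z), *every problem in $\mathcal P_\sigma$ with $3/4\le\sigma<1$ satisfies*

$$\langle E_N\rangle\lesssim X^{-(1+\sigma)/2+\varepsilon}\quad\text{for every }\varepsilon>0. \tag{17}$$

*Proof.* Apply Lemma 3 with $Z=\lfloor X^{1/4}\rfloor$. Then

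$$B\lesssim X^{-5\sigma/4}+X^{-1}\lesssim X^{-(1+\sigma)/2}.$$

Given $Q\le Z$, put $\eta=1/(QX)\ge\delta$, and let $W_\eta(t)$ be the mean of $W$ over $[t-\eta/2,t+\eta/2]$. The functions $v_1=W-W_\eta$ and $v_2=\eta W'_\eta$ are bounded by $\Omega(t,2\eta)$ and have Lipschitz constant $O(1/\delta)$. Substitute $W'=v_1'+v_2/\eta$ in $S_{Q,N}$ and integrate the first term by parts:

$$S_{Q,N}([0,s])=\sum_{Q\le k<2Q}\int_0^s\Big(2\pi i\,c_kv_1(t)+\frac XN\,\frac{c_kQ}k\,v_2(t)\Big)e(-kNt)\,dt+O(h).$$

Lemma 5 applies to the two terms, with $b(y)=c_{\lfloor y\rfloor}$ and $b(y)=c_{\lfloor y\rfloor}Q/y$. Sum over the $O(\log X)$ values of $Q$ and use Lemma 1. □

Let $\alpha(\sigma)$ be the supremum of the numbers $\alpha$ such that each problem in $\mathcal P_\sigma$ has $E_N=O(h^\alpha)$ on some set of integers $N$ of density one.

**COROLLARY 1.** *For $0<\sigma<1$,*

$$\sigma<\frac{2\sigma}{1+\sigma}\le\alpha(\sigma)\le\min\Big\{2\sigma,\frac{1+\sigma}2\Big\}.$$

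*Given* (Z), *we have $\alpha(\sigma)=(1+\sigma)/2$ for $3/4\le\sigma<1$. The same statements hold if the set of integers is only required to be infinite.*

*Proof.* If $\langle E_N\rangle\lesssim X^{-\alpha+\varepsilon}$, then Markov's inequality gives $E_N\le N^{-\alpha+2\varepsilon}$ for all but $O(X^{1-\varepsilon})$ integers in $(X,2X]$. Theorems 3 and 5 therefore give the lower bounds for $\alpha(\sigma)$. The upper bounds follow from Theorem 2, which holds for all large $N$. □

The last result shows that any proof of (17) also proves a bound for the zeta function.

**THEOREM 6.** *Let $0<\sigma<1$. If* (17) *holds for every model problem in $\mathcal P_\sigma$, then $|\zeta((1+\sigma)/2+iT)|\lesssim T^\varepsilon$ as $T\to\infty$, for every $\varepsilon>0$.*

*Proof.* For large $T$, put $L=T^{-\sigma/d}\le1/4$. Let $\mathcal M_T$ consist of the unions of at most $T$ open subintervals of $(L/4,4L)$ with irrational endpoints. We claim that

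$$\langle D_N(1_M)\rangle\lesssim X^{d/2-1+\varepsilon}\quad\text{uniformly in }X,\ T,\text{ and }M\in\mathcal M_T. \tag{18}$$

Otherwise the ratio of the two sides tends to infinity along a sequence $(X_n,T_n,M_n)$. Since $D_N(1_M)\lesssim\min\{1,Th\}$, both $X_n$ and $T_n$ tend to infinity. Pass to a subsequence with $T_{n+1}\ge2T_n$ and $L_{n+1}\le L_n/16$. Then $M=\bigcup M_n$ is a switching set with $O(s^{-d/\sigma})$ boundary points in $[s,1]$. By (5), its model problem lies in $\mathcal P_\sigma$. But $D_N(1_M)\ge D_N(1_{M_n})$ for all $N$ and $n$, which contradicts (17) and Lemma 2.

Choose an open interval $J_0$ with irrational endpoints and $[L/3,3L]\subset J_0\subset(L/4,4L)$. For all but countably many $y$, the set $M_y=\{t\in J_0:\cos(T\log t)>y\}$ belongs to $\mathcal M_T$. Moreover,

$$\cos(T\log t)1_{J_0}(t)=-1_{J_0}(t)+\int_{-1}^11_{M_y}(t)\,dy.$$

The sine has a similar representation. Since $D_N$ is a seminorm, (18) also holds with $t^{iT}1_{J_0}$ in place of $1_M$.

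Given $1\le A\le T$ and $A\le A'\le2A$, take $X=\lceil A/L\rceil$. For $X<N\le2X$, the interval $J=[A/N,A'/N]$ lies in $J_0$, and $N|\int_Jt^{iT}dt|\lesssim A/T\le1$. The nodes in $J$ are the points $j/N$ with $A\le j\le A'$. Therefore

$$\Big|\sum_{A\le j\le A'}j^{iT}\Big|\lesssim1+X\langle D_N(t^{iT}1_{J_0})\rangle\lesssim X^{d/2+\varepsilon}\lesssim A^{d/2}T^{\sigma/2+\varepsilon/d}.$$

By [12, Thm. 4.11], $\zeta(d/2-iT)=\sum_{j\le T}j^{-d/2+iT}+O(1)$. Partial summation over dyadic ranges now gives $|\zeta(d/2-iT)|\lesssim T^{\sigma/2+\varepsilon}$. The functional equation gives

$$|\zeta((1+\sigma)/2+iT)|\asymp T^{-\sigma/2}|\zeta(d/2-iT)|,$$

and the result follows. □

*Remark* 4. Connections between Farey fractions and the zeta function go back to Franel and Landau; see Weber [14] for Farey and Riemann sums and further references. The dissection in Lemma 5 is that of the Hardy–Littlewood circle method. At $\sigma=3/4$, the line in Theorem 6 is exactly the boundary $\operatorname{Re}s=7/8$ in (Z). Extending (17) to smaller $\sigma$ would thus entail the Lindelöf bound to the left of that line. The half-plane is slightly enlarged in [8], but Step 2 of Lemma 5 also uses $\sigma\ge3/4$. For $\sigma<1/3$, estimate (17) is false by Theorem 2(a).

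## Appendix: Character sums

We derive (11) from (Z) by Littlewood's classical argument (compare [12, §14.2]). Let $0<\varepsilon<1/16$, and put $\mathcal L=\log(r(2+|t|))$.

If $\chi$ is nonprincipal, then $|L(s,\chi)|\lesssim r|s|$ for $\operatorname{Re}s\ge1/2$. By (Z), $\log L(s,\chi)$ is holomorphic in the open disk of radius $9/8$ about $2+it$. The Borel–Carathéodory inequality bounds it by $O(\mathcal L)$ on the concentric disk of radius $9/8-\varepsilon/2$. The Euler product bounds it by $O(1)$ on the disk of radius $1/2$. The three circles theorem then gives the bound $O(\mathcal L^{1-c})$ on the disk of radius $9/8-\varepsilon$, with $c=c(\varepsilon)>0$. Hence

$$|L(s,\chi)|\lesssim\big(r(2+|\operatorname{Im}s|)\big)^\varepsilon\quad\text{for }\ 7/8+\varepsilon\le\operatorname{Re}s\le2,\quad|s-1|\ge1/16. \tag{19}$$

For a principal character, apply the same argument to $\zeta$ when $|t|\ge2$, and use compactness when $|t|\le2$. The Euler factors at the primes dividing $r$ contribute $O(r^\varepsilon)$, so (19) holds in this case too.

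In proving (11), we may take $y$ to be half an odd integer, at a cost of $O(1)$. Choose $V\in[y^2+1,y^2+3]$ at distance at least one from $|\xi|$. Perron's formula gives

$$\sum_{\ell\le y}\chi(\ell)\ell^{i\xi}=\frac1{2\pi i}\int_{1+\varepsilon-iV}^{1+\varepsilon+iV}L(s-i\xi,\chi)\frac{y^s}s\,ds+O(1).$$

Move the path to $\operatorname{Re}s=7/8+\varepsilon$. By (19), the three new sides contribute no more than the right side of (11), after adjusting $\varepsilon$. If $|\xi|<V$, the residue at $s=1+i\xi$ is

$$\theta_\chi\frac{y^{1+i\xi}}{1+i\xi}=\theta_\chi\int_0^yt^{i\xi}\,dt.$$

If $|\xi|>V$, there is no residue, and this expression is $O(1)$. In either case, (11) follows.

## REFERENCES

[1] W. DICKMEIS AND R. J. NESSEL, *On counterexamples for rates of convergence concerning numerical solutions of initial value problems*, Z. Anal. Anwend., 1 (1982), pp. 59–70.

[2] A. L. DONTCHEV AND W. W. HAGER, *Lipschitzian stability in nonlinear control and optimization*, SIAM J. Control Optim., 31 (1993), pp. 569–603.

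[3] A. L. DONTCHEV, W. W. HAGER, AND V. M. VELIOV, *Second-order Runge–Kutta approximations in control constrained optimal control*, SIAM J. Numer. Anal., 38 (2000), pp. 202–226.

[4] P. ERDŐS, *On a lemma of Littlewood and Offord*, Bull. Amer. Math. Soc., 51 (1945), pp. 898–902.

[5] P. X. GALLAGHER, *A large sieve density estimate near σ = 1*, Invent. Math., 11 (1970), pp. 329–339.

[6] P. KRITZER, F. Y. KUO, D. NUYENS, AND M. ULLRICH, *Lattice rules with random $n$ achieve nearly the optimal $\mathcal O(n^{-\alpha-1/2})$ error independently of the dimension*, J. Approx. Theory, 240 (2019), pp. 96–113.

[7] P. R. LIPOW AND F. STENGER, *How slowly can quadrature formulas converge?*, Math. Comp., 26 (1972), pp. 917–922.

[8] B. LIU, *Improved zero-free half-planes for the quasi-Riemann hypothesis*, preprint, arXiv:2610.12234, 2026.

[9] D. NUYENS AND L. WILKES, *A randomised lattice rule algorithm with pre-determined generating vector and random number of points for Korobov spaces with $0<\alpha\le1/2$*, preprint, arXiv:2308.03138, 2023.

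[10] OPENAI, *The quasi-Riemann hypothesis: A zero-free half-plane $\operatorname{Re}s>7/8$*, preprint, github.com/openai/math, September 30, 2026.

[11] B. SENDOV AND V. A. POPOV, *The Averaged Moduli of Smoothness*, John Wiley, New York, 1988.

[12] E. C. TITCHMARSH, *The Theory of the Riemann Zeta-Function*, 2nd ed., Clarendon Press, Oxford, 1986.

[13] J. D. VAALER, *Some extremal functions in Fourier analysis*, Bull. Amer. Math. Soc. (N.S.), 12 (1985), pp. 183–216.

[14] M. WEBER, *On the uniform distribution (mod 1) of the Farey sequence, quadratic Farey and Riemann sums with a remark on local integrals of $\zeta(s)$*, preprint, arXiv:1906.07628, 2019.
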